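# The Price of an Unheard Recommendation: Minimax Super Policy Learning from Defer-or-Impose Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A super-policy listens to an agent's recommendation before it chooses an action. Offline data put two obstacles in the way of learning one: they are confounded, and they never show a recommendation being overridden. We ask what the second obstacle costs once the first is removed. The learner may run any adaptive experiment in which, at each step, it either lets the agent act or imposes an action without hearing the agent. The best standard policy can then be learned from $n$ episodes at rate $n^{-1/2}$.

For super-policies the answer depends on the number of actions. With two actions, $d$ observations and horizon $T$, the minimax regret is $\min\{1,\sqrt{(18d)^T/n}\}$, up to a factor of order $\sqrt{T\log(4d)}$. With three or more actions, it is governed by a lower bound $\rho$ on the probability that the hidden state survives one step unchanged. Uniformly consistent learning is impossible for $\rho\le 1/2$. For $1/2<\rho<1$ and every fixed horizon, the minimax regret is $n^{-(1-1/(2\rho))}$ up to logarithmic factors. One algorithm attains this rate for all $\rho$. It needs no proxies, no completeness or overlap condition, and no bound on the size of the hidden state space.

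## 1 Introduction

Human experts and AI systems often act on information that is never recorded. Wang, Shi and Qi (2022), henceforth WSQ, showed how to profit from this in sequential problems. Their *super-policy* takes the agent's current and past recommendations as inputs. It is at least as good as both the agent and the best standard policy.

WSQ point out a difficulty specific to this target. In their data the recommended action is always the executed one, whereas a super-policy gains by departing from the recommendation. Their proxy assumptions resolve this difficulty and unmeasured confounding at the same time, so the two cannot be told apart in their results.

We separate them. Suppose that the learner can experiment freely, so that confounding no longer hinders standard policy learning, but still never hears a recommendation that it overrides. Can it learn the super-policy, and how fast?

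### 1.1 Motivating Examples

**Alternating control.** Consider a brain stimulator with a manual and an automatic mode, or a vehicle that passes control between a driver and an autopilot. While the machine is in control, nothing records what the person would have done. Before building an interface for collecting such recommendations, a designer wants to know how to use them and what they are worth.

**Trials alongside usual care.** A sequentially randomized trial assigns treatments without asking the clinician. A registry records the clinician's choices, all of which are carried out. A hybrid study may switch between the two during follow-up.

**Summary.** Each step of these studies either defers to the agent or imposes an action. Our lower bounds cover all such designs, including adaptive ones with arbitrarily long episodes.

### 1.2 Contribution: Minimax Rates

Let $K$ be the number of actions. Our results are as follows.

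| Data and environment | Minimax regret | Result |
|---|---|---|
| All recommendations recorded (benchmark) | $O(n^{-1/2})$, and $O(\sqrt{(4d)^T/n})$ if $K=2$ | Lemma 2.1 |
| Defer-or-impose, $K=2$, any environment | $\sqrt{(18d)^T/n}$, up to $\sqrt{T\log(4d)}$ | Theorem 5.1 |
| Defer-or-impose, $K\ge3$, $\rho\le1/2$ | bounded away from zero | Theorem 3.2 |
| Defer-or-impose, $K\ge3$, $1/2<\rho<1$ | $n^{-(1-1/(2\rho))}$, up to logarithms | Theorem 5.2 |

With two actions, unheard recommendations thus multiply the sample size by a factor exponential in the horizon. With three or more, they change the rate.

The last row is our main result. The learner obeys each recommendation for a few steps before overriding it, and extrapolates to a delay of zero. It must extrapolate at all $T$ decisions, yet the exponent does not depend on $T$.

### 1.3 Related Work

Rules that take an agent's intended action as input appear in Bareinboim, Forney and Pearl (2015) and Stensrud, Laurendeau and Sarvet (2024). For a single decision, it is classical that observational and experimental data together identify the effect on the treated when there are two actions, but not in general when there are more (see Shpitser and Pearl, 2009). The formula in Theorem 3.1 applies that identity at every step. Our contribution for two actions is the sharp cost. Ansanelli, Wolfe and Spekkens (2024) compare the same two kinds of experiments for learning causal structure.

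The closest sequential work, besides WSQ, is Laurendeau, Sarvet and Stensrud (2026). They study *initiation regimes*, which follow the agent until they switch to a standard policy, and they note that general superoptimal regimes are harder to identify. Díaz, Williams, Morzywołek and Rudolph (2026) develop regression-based estimators for interventions that depend on the sequence of natural treatment values. Hu and Shum (2012) and Tennenholtz, Shalit and Mannor (2020) use neighbouring periods as measurements of a hidden state, under injectivity or rank conditions. We know of no earlier minimax rates for the full class of super-policies under defer-or-impose experiments.

Our analytic method comes from lossy population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017), where sharp exponents are found by comparing analytic functions on tangent discs. There the observed count is a binomial thinning of a hidden count. Here a hidden count is a thinning of the chosen delay, and the phase diagram is different.

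We borrow four other ideas:

- adding noise and extrapolating it away (Cook and Stefanski, 1994; Temme, Bravyi and Gambetta, 2017, who also sample from signed mixtures of experiments);
- sparse tensor products (Smolyak, 1963);
- adaptation by pairwise comparison (Lepski, 1990);
- moment matching in lower bounds (Lepski, Nemirovski and Spokoiny, 1999).

## 2 Super Policy Learning from Experiments

### 2.1 Environments, Policies and Data

Fix an action set $\mathcal A$ of size $K\ge2$, an observation set $\mathcal O$ of size $d$, and a horizon $T$. The hidden state $U_t$ lies in an arbitrary measurable space. Each step $t=1,2,\dots$ has three parts.

1. An observation $O_t\in\mathcal O$ and a recommendation $B_t\in\mathcal A$ are drawn from a joint law that depends only on $U_t$.
2. An action $A_t$ is executed.
3. A reward $R_t\in[0,1]$ and the state $U_{t+1}$ are drawn from a law that depends only on $(U_t,A_t)$.

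We normalize rewards so that $Y=R_1+\dots+R_T\le1$. The state may contain the time and the whole history. This therefore covers the sequential model of WSQ with finitely many observations.

A super-policy $\nu$ executes $A_t=\nu_t(O_{1:t},B_{1:t})$ for $t\le T$ and has value $\mathcal V(\nu)=\mathbb E^\nu Y$. Let $\Omega$ be the finite set of these policies. Nothing is lost by taking them deterministic, and their own past actions are then functions of their inputs. We have $\log|\Omega|\le2(Kd)^T\log K$. A standard policy is one that ignores $B_{1:t}$. Define
$$\operatorname{Regret}(\nu)=\max_{\nu'\in\Omega}\mathcal V(\nu')-\mathcal V(\nu).$$

In a *defer-or-impose experiment*, the learner sees $O_t$ and issues a command $C_t\in\mathcal A\cup\{\mathrm{defer}\}$. If it defers, then $A_t=B_t$. Otherwise $A_t=C_t$, and $B_t$ stays hidden. The record of the step is $(O_t,C_t,A_t,R_t)$.

The learner runs $n$ episodes, each from a fresh draw of $U_1$, and outputs a possibly random $\hat\nu\in\Omega$. Commands and episode lengths may depend on all earlier records. Episodes are finite but may be longer than $T$. Offline logs are the special case in which the learner always defers.

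Write $P_a$ for the transition kernel of the hidden state under action $a$.

**Assumption 1 (Persistence).** For every $a$ there is a Markov kernel $Q_a$ with $P_a=\rho I+\eta Q_a$, where $\eta=1-\rho$.

That is, the state stays where it is with probability at least $\rho$, and may otherwise move in any way. The assumption is empty when $\rho=0$. For $\rho>0$ it is substantive, and in particular the state can no longer contain a clock. Let $\mathcal M_\rho$ be the class of environments that satisfy it. We study
$$\mathfrak R_n(\rho)=\inf_{\text{learners}}\ \sup_{\mathcal M_\rho}\ \mathbb E\operatorname{Regret}(\hat\nu).$$

The following standard bound is our benchmark. All proofs are in the Supplementary Material.

**Lemma 2.1.** If $B_t$ were recorded at every step, uniformly random actions would give expected regret at most $C\sqrt{K^T\log|\Omega|/n}$, with $C$ universal. Without recording $B_t$, the same bound holds for regret against the best standard policy.

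### 2.2 An Illustrative Example

Let $K\ge3$ and $\mathcal A=\{1,\dots,K\}$. Take a Markov chain $U_t$ that is unaffected by the actions, and two functions $x,y$ of the state with values in $[-1,1]$. For $s=\pm1$, define an environment $M_s$ with constant observations as follows.

- The agent recommends action 1 with probability $\{1+x(U_t)\}/K$, action 2 with probability $\{1-x(U_t)\}/K$, and each other action with probability $1/K$.
- The reward is $1/T$ with probability $\{1+s\,y(U_t)\mathbb I(A_t=3)\}/2$, and is zero otherwise. It is drawn independently of the next state.

The agent's choice between actions 1 and 2 thus carries information about the reward of action 3.

For instance, let $K=3$, $T=1$ and $x(u)=y(u)=u$. Let the chain start uniformly on $\{-1,1\}$ and keep its sign with probability $\rho$. The agent and all standard policies have value $1/2$. The rule "play 3 exactly when the agent says 1" has value $2/3$ in $M_{+1}$ and $1/3$ in $M_{-1}$.

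Our learner cannot run this rule. It can, however, obey the agent for $k\ge1$ steps and apply the rule afterwards. The mean reward at that step is $1/2+s(2\rho-1)^k/6$. The desired value is this expression at $k=0$. When $\rho=1/2$, no delay $k\ge1$ says anything about it.

### 2.3 What Can an Experiment Reveal?

The next lemma holds for every chain and every pair $x,y$ in the construction above.

**Lemma 2.2.** (i) For every $\nu\in\Omega$, the regrets of $\nu$ in $M_{+1}$ and $M_{-1}$ add up to at least $\mathbb E[x(U_1)y(U_1)]/(TK)$.

(ii) Given the earlier episodes, the probability of an episode's record under $M_s$ is a factor free of $s$ multiplied by
$$\Lambda_s=\mathbb E\prod_t\{1+\alpha_t\,x(U_t)+s\,\beta_t\,y(U_t)\}.\tag{1}$$
The expectation is over the hidden chain. The numbers $\alpha_t,\beta_t\in\{-1,0,1\}$ are determined by the record and satisfy $\alpha_t\beta_t=0$.

The decision depends on the correlation of $x$ and $y$ at one time, while the data involve them only at different times. The construction needs two actions to carry the signal and a third to receive the reward.

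## 3 Causal Identification without Overheard Recommendations

### 3.1 Identification with Two Actions

Let $\mathcal A=\{0,1\}$, and draw the commands independently and uniformly from $\{0,1,\mathrm{defer}\}$. Define the observable weights
$$w_t(a,a)=3\,\mathbb I(C_t=\mathrm{defer},A_t=a),\qquad w_t(1-a,a)=3\,\mathbb I(C_t=a)-w_t(a,a).$$
For a history $h=(o_{1:T},b_{1:T},a_{1:T})$, put
$$\xi(h)=Y\prod_{t=1}^T\mathbb I(O_t=o_t)\,w_t(b_t,a_t).$$
Write $h\in\nu$ if $a_t=\nu_t(o_{1:t},b_{1:t})$ for all $t$.

**Theorem 3.1.** In every environment with $K=2$, and for every $\nu\in\Omega$,
$$\mathcal V(\nu)=\sum_{h\in\nu}\mathbb E\,\xi(h)\qquad\text{and}\qquad\sum_{h\in\nu}\mathbb E\,\xi(h)^2\le9^T.$$

### 3.2 Identification with More Actions

For $k=(k_1,\dots,k_T)$ with all $k_t\ge1$, an *episode with delays $k$* has $T$ rounds. Round $t$ runs as follows.

1. Defer once, and keep the observation $o_t$ and the action $b_t$.
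2. Impose $b_t$ for another $k_t-1$ steps.
3. Impose an action $a_t$, and keep the resulting reward.

All other observations and rewards are discarded. Let $J_k(\nu)\in[0,T]$ be the expected sum of the kept rewards when $a_t=\nu_t(o_{1:t},b_{1:t})$.

This is the value of $\nu$ when the state makes $k_t$ extra transitions by $P_{b_t}$ between the $t$-th recommendation and the $t$-th action. That description also defines $J_k$ when some delays are zero, and it gives $J_0(\nu)=\mathcal V(\nu)$.

For a power series $F(z)=\sum_kF_kz^k$ in $T$ variables, write
$$\|F\|=\sum_k|F_k|,\qquad\|F\|_\rho=\|F(\rho+\eta z_1,\dots,\rho+\eta z_T)\|.$$
Then $\|F\|_\rho\le\|F\|$. Both norms are multiplicative on products of series in different variables.

**Lemma 3.1.** Under Assumption 1, every real series $F$ with $\|F\|<\infty$ satisfies
$$\Big|\sum_kF_kJ_k(\nu)-\mathcal V(\nu)\Big|\le T\,\|1-F\|_\rho .$$

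**Theorem 3.2.** (i) If $\rho>1/2$, the value of every super-policy is identified in $\mathcal M_\rho$:
$$\mathcal V(\nu)=\lim_{m\to\infty}\ \sum_{k\in\{1,\dots,m\}^T}J_k(\nu)\prod_{t=1}^T(-1)^{k_t+1}\binom m{k_t}\rho^{-k_t}.\tag{2}$$
The $m$-th sum has error at most $T[\{1+(\eta/\rho)^m\}^T-1]$.

(ii) If $K\ge3$ and $\rho\le1/2$, then $\mathfrak R_n(\rho)\ge1/(2TK)$ for every $n$.

Formula (2) also applies to sufficiently long passive logs in which commands are drawn uniformly at random, because each $J_k(\nu)$ is then identified by importance weighting. To attain the optimal rate we use other coefficients and a matching design.

## 4 Estimators and Algorithms

### 4.1 Two Actions

**Algorithm 1.**

1. Run $n$ episodes of length $T$ with uniform commands.
2. Let $\hat v(h)$ be the sample mean of $\xi(h)$.
3. Output a maximizer of $\sum_{h\in\nu}\hat v(h)$ over $\Omega$.

The last step is a backward induction on the tree of histories.

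### 4.2 Any Number of Actions

By Lemma 3.1, we need a series $F$ that uses only positive delays and has small bias $\|1-F\|_\rho$. Its sampling error will be proportional to $\|F\|$.

Let $\ell=\lceil\log n\rceil$ and $r=1+1/\ell$, and define
$$G_j(z)=\exp\Big(-\frac{jz}{r-z}\Big),\qquad g_j=G_{j-1}-G_j .$$
For $L=1,\dots,\ell$, let $F^L$ be the part of total degree at most $2\ell^2$ of the series
$$\widetilde F^L(z)=\sum_{\substack{j_1,\dots,j_T\ge1\\ j_1+\dots+j_T\le L}}\ \prod_{t=1}^Tg_{j_t}(z_t).\tag{3}$$
Since $g_j(0)=0$, only delays with all $k_t\ge1$ occur. The $T$ decisions share the single budget $L$, which is what keeps $T$ out of the exponent.

**Lemma 4.1.** Let $1/2<\rho<1$ and $\lambda=1/(2\eta)-1>0$. For $1\le L\le\ell$,
$$\|F^L\|\le(2\ell)^{2T}e^{L/2},\qquad\|1-F^L\|_\rho\le C_{\rho,T}\,\ell^{2T}\big(e^{-\lambda L}+e^{L/2}n^{-1/2}\big).$$

The polynomials $F^L$ do not involve $\rho$, so $L$ can be chosen from the data. Put $n_0=\lfloor n/\ell\rfloor$ and
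$$s_L=TK^T(2\ell)^{2T}e^{L/2}\sqrt{2\log(2n\ell|\Omega|)/n_0}.$$

**Algorithm 2.**

1. For each $L\le\ell$ with $F^L\ne0$, run $n_0$ episodes. In each, draw the delays $k$ with probability $|F^L_k|/\|F^L\|$, and draw $a_1,\dots,a_T$ independently and uniformly.
2. Let $\widehat{\mathcal V}_L(\nu)$ be the sample mean of
$$\|F^L\|\operatorname{sgn}(F^L_k)\,K^T\,\mathbb I\{a_t=\nu_t(o_{1:t},b_{1:t})\text{ for all }t\}\times(\text{sum of kept rewards}).$$
Set $\widehat{\mathcal V}_L=0$ if $F^L=0$.
3. Let $\hat L$ be the smallest $L$ such that $\max_\nu|\widehat{\mathcal V}_L(\nu)-\widehat{\mathcal V}_{L'}(\nu)|\le4s_{L'}$ for all $L'\in\{L,\dots,\ell\}$.
4. Output a maximizer of $\widehat{\mathcal V}_{\hat L}$.

## 5 Minimax Regret Guarantees

**Theorem 5.1 (Two actions).** Let $K=2$. There are universal constants $c,C>0$ such that, for all $n$, $T$ and $d$,
$$c\min\Big\{1,\sqrt{\frac{(18d)^T}{n}}\Big\}\ \le\ \mathfrak R_n(0)\ \le\ C\sqrt{\frac{(18d)^T\,T\log(4d)}{n}} .$$
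Algorithm 1 attains the upper bound.

By Lemma 2.1, recorded recommendations would give regret of order at most $\sqrt{(4d)^T/n}$. Losing them therefore multiplies the number of episodes needed for small regret by at least a constant times $(9/2)^T$.

**Theorem 5.2 (Three or more actions).** Let $K\ge3$, $1/2<\rho<1$ and $\theta=1-1/(2\rho)$. There are $c,C,n_1>0$, depending only on $(\rho,K,d,T)$, such that for $n\ge n_1$,
$$\frac{c\,n^{-\theta}}{(\log n)^{3}}\ \le\ \mathfrak R_n(\rho)\ \le\ C\,n^{-\theta}(\log n)^{2T+1}.$$
Algorithm 2 attains the upper bound without knowing $\rho$, using episodes of at most $2\lceil\log n\rceil^2+T$ steps. The lower bound holds even if actions do not affect the hidden state and every action is recommended with probability at least $7/(8K)$ in every state.

The exponent rises from $0$ at $\rho=1/2$ to $1/2$ at $\rho=1$. At $\rho=2/3$, for example, regret $\varepsilon$ requires about $\varepsilon^{-4}$ episodes. The same kind of experiment finds an $\varepsilon$-optimal standard policy in $O(\varepsilon^{-2})$ episodes. By the last sentence of the theorem, poor overlap does not explain this gap.

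## 6 Conclusion

The absence of overridden recommendations is an obstacle in its own right, and randomization does not remove it. We have determined its minimax cost, up to lower-order factors, for two actions in general and for more actions under persistence. The practical advice is to record the agent's intended action whenever an experiment overrides it.

Several questions remain. We have not closed the logarithmic gaps, and Theorem 5.2 is sharp in $n$ but not in $T$, $K$ or $d$. Algorithm 2 needs time-homogeneous dynamics and follow-up beyond the horizon. Other forms of persistence, such as diffusive dynamics, and fixed designs with random handovers may have different exponents.

## Supplementary Material

### S1 Proofs for Section 2

**Proof of Lemma 2.1.** With uniform actions, the statistic
$$K^TY\,\mathbb I\{A_t=\nu_t(O_{1:t},B_{1:t})\text{ for all }t\le T\}$$
has mean $\mathcal V(\nu)$, lies in $[0,K^T]$, and has second moment at most $K^T$. Put $\Xi=K^T\log|\Omega|/n$. Bernstein's inequality and a union bound show that the expected largest error of the sample means is at most $C(\sqrt\Xi+\Xi)$. The regret of the empirical maximizer is at most twice the largest error, and is also at most one. For standard policies the statistic does not involve $B_{1:T}$. ∎

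**Proof of Lemma 2.2.** (i) Policies do not see rewards, so the law of $(U_t,A_t)_{t\le T}$ under $\nu$ does not depend on $s$. The value in $M_s$ is therefore $1/2+sD(\nu)$, where
$$D(\nu)=\frac1{2T}\sum_{t\le T}\mathbb E^\nu[y(U_t)\mathbb I(A_t=3)].$$
For $b=1,2$, let $\nu^{(b)}$ play 3 at the first step if $B_1=b$, and play 1 in all other cases. The two regrets of $\nu$ are at least $D(\nu^{(1)})-D(\nu)$ and $D(\nu)-D(\nu^{(2)})$. Their sum is at least
$$D(\nu^{(1)})-D(\nu^{(2)})=\mathbb E[x(U_1)y(U_1)]/(TK).$$

(ii) Condition on the hidden path, whose law is unaffected by the commands. The probabilities of the commands and of stopping depend only on the record. The remaining factors are as follows.

- A deferred step with action 1 or 2 contributes $\{1\pm x(U_t)\}/(2K)$.
- A step with action 3 contributes $\{1\pm s\,y(U_t)\}/2$, multiplied by $1/K$ if it was deferred.
- Every other step contributes a constant.

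Multiplying and averaging over the path gives (1). ∎

### S2 Proofs for Section 3

**Proof of Theorem 3.1.** Let $\mathbb E^a$ denote expectation when the fixed sequence $a_{1:T}$ is executed, and put
$$v(h)=\mathbb E^a[Y\,\mathbb I(O_{1:T}=o_{1:T},B_{1:T}=b_{1:T})].$$
Then $\mathcal V(\nu)=\sum_{h\in\nu}v(h)$.

The weight $w_t(b,a)$ vanishes unless $A_t=a$. For fixed $B_t$, its average over the three commands is $\mathbb I(B_t=b)$. The average of its square is $3\{\mathbb I(b\ne a)+\mathbb I(B_t=a)\}$. Commands affect the process only through the actions. Summing over the commands therefore gives $\mathbb E\xi(h)=v(h)$ and, since $Y\le1$,
$$\mathbb E\xi(h)^2\le\mathbb E^a\prod_{t=1}^T3\,\mathbb I(O_t=o_t)\{\mathbb I(b_t\ne a_t)+\mathbb I(B_t=a_t)\}.$$

For any $f:\{0,1\}\to\{0,1\}$ and $B\in\{0,1\}$,
$$\sum_b\{\mathbb I(b\ne f(b))+\mathbb I(B=f(b))\}\le3 .$$
Indeed, the sum is 1 for the identity, 3 for the swap, and 1 or 3 for a constant map.

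The law of $(O_{1:T},B_{1:T})$ does not depend on $a_T$. Summing over $(o_T,b_T)$, with $a_T$ given by $\nu_T$, thus replaces the last factor of the product by at most 9. Repeating this for $t=T-1,\dots,1$ gives $9^T$. ∎

**Proof of Lemma 3.1.** Define $\widetilde J_j\in[0,T]$ in the same way as $J_j(\nu)$, but with the extra transitions made by $Q_{b_t}$. We have
$$P_b^{k_t}=\sum_{j_t}\binom{k_t}{j_t}\eta^{j_t}\rho^{k_t-j_t}Q_b^{j_t},$$
and these weights do not depend on $b$. Hence $J_k(\nu)=\sum_j p_{kj}\widetilde J_j$, where $p_{kj}$ is the coefficient of $z^j$ in $\prod_t(\rho+\eta z_t)^{k_t}$.

For any absolutely summable series $G$, exchanging the sums gives $|\sum_kG_kJ_k(\nu)|\le T\|G\|_\rho$. Take $G=F-1$ and use $J_0(\nu)=\mathcal V(\nu)$. ∎

**Proof of Theorem 3.2.** (i) The weights in (2) are the coefficients of $F=\prod_t\{1-(1-z_t/\rho)^m\}$. Substituting $\rho+\eta z_t$ for $z_t$ turns $F$ into $\prod_t\{1-(-\eta z_t/\rho)^m\}$. Thus
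$$\|1-F\|_\rho=\{1+(\eta/\rho)^m\}^T-1,$$
which tends to zero because $\eta<\rho$. Apply Lemma 3.1.

(ii) In Section 2.2, let the $U_t$ be independent and uniform on $\{-1,1\}$, and let $x(u)=y(u)=u$. Both environments belong to $\mathcal M_{1/2}\subseteq\mathcal M_\rho$. By independence, $\Lambda_s=1$ for every record, so the data have the same law in both. By Lemma 2.2(i), the two expected regrets add up to at least $1/(TK)$. ∎

### S3 Proof of Lemma 4.1

We use an elementary fact here and in Section S6. If $z$ lies in the open disc with diameter $[r-D,r]$, then $|r-z|^2<D\operatorname{Re}(r-z)$, and so
$$\operatorname{Re}\frac1{r-z}>\frac1D .\tag{4}$$

Write $z/(r-z)=r/(r-z)-1$. With $D=2r$, (4) gives $|G_j(z)|\le e^{j/2}$ for $|z|<r$. By Cauchy's estimate, the $k$-th coefficient of $g_j$ is at most $2e^{j/2}r^{-k}$ in absolute value. The sum (3) has at most $\ell^T$ terms, so
$$|\widetilde F^L_k|\le(2\ell)^Te^{L/2}r^{-|k|},\qquad|k|=k_1+\dots+k_T .$$
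Since $\sum_{i\ge0}r^{-i}=\ell+1\le2\ell$, the first bound follows.

Next, $r^{-\ell^2}\le2^{-\ell}\le n^{-1/2}$. Therefore
$$\sum_{|k|>2\ell^2}r^{-|k|}\le r^{-\ell^2}(1-r^{-1/2})^{-T}\le(4\ell)^Tn^{-1/2},$$
and the truncation error satisfies
$$\|\widetilde F^L-F^L\|_\rho\le\|\widetilde F^L-F^L\|\le(8\ell^2)^Te^{L/2}n^{-1/2}.\tag{5}$$

Now apply (4) with $D=2(r-\rho)$. On the disc $|z-\rho|<r-\rho$,
$$\operatorname{Re}\frac z{r-z}\ge\frac1{2(\eta+1/\ell)}-1\ge\lambda-\frac1{2\eta^2\ell}.$$
This disc contains $\rho+\eta w$ whenever $|w|<r$. Hence $|G_j(\rho+\eta w)|\le C_\rho e^{-\lambda j}$ for $|w|<r$ and $0\le j\le\ell$. Cauchy's estimate gives $\|G_j\|_\rho\le C_\rho\ell e^{-\lambda j}$, with a new constant.

Set $\bar g_j=g_j$ for $j\le L$ and $\bar g_{L+1}=G_L$. Then $\sum_{j=1}^{L+1}\bar g_j=1$ and $\|\bar g_j\|_\rho\le C_\rho\ell e^{-\lambda j}$. Expanding a product of $T$ copies of this identity gives
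$$1-\widetilde F^L=\sum_{j\in\{1,\dots,L+1\}^T,\ |j|>L}\ \prod_t\bar g_{j_t}(z_t).$$
Thus $\|1-\widetilde F^L\|_\rho\le(L+1)^T(C_\rho\ell)^Te^{-\lambda L}$. Adding (5) completes the proof. ∎

### S4 Proof of Theorem 5.1

**Upper bound.** There are $(4d)^T$ histories, and $|\xi(h)|\le3^T$. Put $q=T\log(4d)+\log(2/\delta)$. By Bernstein's inequality, with probability at least $1-\delta$, every $h$ satisfies
$$|\hat v(h)-v(h)|\le\sqrt{2q\,\mathbb E\xi(h)^2/n}+2\cdot3^Tq/n .$$
Each policy contains $(2d)^T$ histories. By the Cauchy–Schwarz inequality and Theorem 3.1, every estimated value then has error at most
$$\sqrt{2q(18d)^T/n}+2q(6d)^T/n .$$
The regret is at most twice this quantity and at most one. It is therefore at most $7\sqrt{q(18d)^T/n}$. Integrating over $\delta$ gives the bound in expectation.

**Lower bound.** Let all $O_t$ and $B_t$ be independent and uniform. Let the hidden state store the time, $O_{1:t}$, $B_{1:t}$ and $A_{1:t-1}$. After step $T$ it moves to a fixed absorbing state. Put
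$$\chi_t=\begin{cases}1,&A_t\ne B_t,\\-1/3,&A_t=B_t.\end{cases}$$

Let $\sigma$ assign a sign to each of the $N=d^T2^{T-1}$ sequences $g=(o_{1:T},a_{1:T-1})$. Set
$$\varepsilon=\tfrac19\min\{1,\sqrt{9^{T-1}N/n}\}.$$
All rewards vanish except $R_T$, which is Bernoulli with mean
$$\frac14+\frac12\prod_{t<T}\mathbb I(A_t\ne B_t)+\varepsilon\,\sigma(O_{1:T},A_{1:T-1})\,(2A_T-1)\prod_{t<T}\chi_t .$$
This mean lies in $[1/8,7/8]$.

Condition on the record up to, but excluding, $R_T$. At a deferred step, $\chi_t=-1/3$. At imposed steps, the unheard recommendations remain independent fair coins, so $\chi_t$ has mean $1/3$. Whatever the commands, the conditional mean of $R_T$ therefore depends on $\sigma$ only through a term $\pm\varepsilon3^{1-T}\sigma(g)$, where $g$ is the realized sequence.

Let $\sigma^g$ be $\sigma$ with the sign at $g$ reversed, and let $n_g$ count the episodes that realize $g$. The Kullback–Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/\{p'(1-p')\}$. The chain rule gives
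$$\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^g})\le37\,\varepsilon^29^{1-T}\,\mathbb E_\sigma n_g .$$
Since $\sum_gn_g\le n$, Pinsker's and Jensen's inequalities bound the total variation distance, averaged over $\sigma$ and $g$, by $\sqrt{37/162}<1/2$. Any estimator of $\sigma(g)$ thus has average error probability at least $1/4$.

The optimal policy contradicts the first $T-1$ recommendations and then takes $2A_T-1=\sigma(g)$. Its mean reward is $3/4+\varepsilon$ for every $(o_{1:T},b_{1:T})$, and any other action sequence loses at least $2\varepsilon$.

Given $\hat\nu$, estimate $\sigma(g)$ by
$$2\hat\nu_T\big(o_{1:T},(1-a_1,\dots,1-a_{T-1},b_T)\big)-1,$$
where $b_T$ is a fair coin. The expected regret is at least $2\varepsilon$ times the error probability of this estimator, averaged over $g$. Its average over $\sigma$ is therefore at least $\varepsilon/2$. Finally, $9^{T-1}N=(18d)^T/18$. ∎

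### S5 Proof of the Upper Bound in Theorem 5.2

The summands of $\widehat{\mathcal V}_L(\nu)$ have mean $\sum_kF^L_kJ_k(\nu)$ and absolute value at most $TK^T\|F^L\|$. By Hoeffding's inequality and Lemma 4.1, with probability at least $1-1/n$, every $\widehat{\mathcal V}_L(\nu)$ is within $s_L$ of its mean. We work on this event. Note that $s_L$ increases with $L$ and has order $\ell^{2T+1}e^{L/2}n^{-1/2}$.

Let $L^*=\lceil(\eta/\rho)\log n\rceil$, which is at most $\ell$. Since $\lambda+1/2=\rho/(2\eta)$, every $L\ge L^*$ satisfies $e^{-\lambda L}\le e^{L/2}n^{-1/2}$. By Lemmas 3.1 and 4.1, the bias at such $L$ is at most $C\ell^{2T}e^{L/2}n^{-1/2}$. This is below $s_L$ for large $n$. Hence
$$\max_\nu|\widehat{\mathcal V}_L(\nu)-\mathcal V(\nu)|\le2s_L\qquad\text{for }L^*\le L\le\ell .$$

It follows that $L^*$ passes the test in Step 3, so $\hat L\le L^*$. The test for $\hat L$ with $L'=L^*$ then gives
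$$\max_\nu|\widehat{\mathcal V}_{\hat L}(\nu)-\mathcal V(\nu)|\le6s_{L^*}.$$
The expected regret is thus at most $12s_{L^*}+1/n$. The bound follows from
$$e^{L^*/2}n^{-1/2}\le\sqrt e\;n^{\eta/(2\rho)-1/2}=\sqrt e\;n^{-\theta}.$$
Each episode has $|k|+T\le2\ell^2+T$ steps. ∎

### S6 Proof of the Lower Bound in Theorem 5.2

We use the environments of Section 2.2. We will make $x$ and $y$ correlated at equal times while nearly cancelling every term of (1) that depends on $s$. The first lemma handles pairs of distinct times. The second handles higher-order terms.

**Lemma S1.** There is $C_0=C_0(\rho)$ with the following property. For every integer $L\ge1$, there is a real sequence $(\Delta_j)_{j\ge0}$ such that, with $\gamma_k=\sum_{j\le k}\Delta_j\binom kj\eta^j\rho^{k-j}$,
$$\sum_j|\Delta_j|\le C_0Le^{(\rho-1/2)L},\qquad|\gamma_0-1|+\sum_{k\ge1}|\gamma_k|\le C_0Le^{-\eta L/2}.$$

*Proof.* Let $r=1+1/L$ and $w_0=-\eta/\rho\in(-1,0)$. Define
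$$H(w)=\exp\Big(\frac L{r-w_0}-\frac L{r-w}\Big),\qquad\Delta(w)=\frac{\eta\{1-H(w)\}}{\eta+\rho w}=\sum_j\Delta_jw^j .$$
Since $H(w_0)=1$, the function $\Delta$ is analytic on $|w|<r$. We have $L/(r-w_0)\le\rho L$ and $L/r\ge L-1$. By (4) with $D=2r$, it follows that $|H|\le e^{1/2}e^{(\rho-1/2)L}$ on that disc.

For $1\le|w|<r$ we have $|\eta+\rho w|\ge\rho-\eta>0$. Cauchy's estimate gives $|\Delta_j|\le C_\rho e^{(\rho-1/2)L}r^{-j}$, and the first bound follows.

Let $w(z)=\eta z/(1-\rho z)$. For small $z$,
$$\sum_k\binom kj\eta^j\rho^{k-j}z^k=\frac{w(z)^j}{1-\rho z},\qquad\eta+\rho w(z)=\frac\eta{1-\rho z}.$$
Therefore $\sum_k\gamma_kz^k=1-H(w(z))$.

Put $z_r=r/(\eta+\rho r)$, so that $1+\eta/(2L)\le z_r<1/\rho$. The Möbius map $w$ sends $|z|<z_r$ onto the disc with diameter $[-\eta r/(\eta+2\rho r),\,r]$. This diameter has length at most $2r/(1+\rho)$. By (4),
$$|H(w(z))|\le\exp\{\rho L-(1+\rho)(L-1)/2\}\le e\cdot e^{-\eta L/2}\qquad\text{for }|z|<z_r .$$
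Cauchy's estimate and $\sum_{k\ge0}z_r^{-k}\le1+2L/\eta$ give the second bound. ∎

**Lemma S2.** For every $m\ge1$, there is a random pair $(X,\zeta)$ with $|X|\le\eta/4$ and $\zeta\in\{-1,1\}$ such that, with $\kappa=\eta/(4m)$,
$$\mathbb E[\zeta X^p]=\kappa\,\mathbb I(p=1)\qquad\text{for }p=0,\dots,m .$$

*Proof.* Bernstein's polynomial inequality states that $|f'(0)|\le m\sup_{[-1,1]}|f|$ for polynomials of degree at most $m$. After rescaling, $f\mapsto\kappa f'(0)$ has norm at most one on these polynomials, for the supremum norm on $[-\eta/4,\eta/4]$.

By the Hahn–Banach and Riesz theorems, this functional is integration against a signed measure of total variation at most one. Draw $X$ from the variation measure, and let $\zeta$ be the sign of the measure at $X$. Put any remaining probability on $X=0$ with a fair sign $\zeta$. ∎

**Step 1: the hidden chain.** Let
$$L=\lceil\rho^{-1}\log n\rceil,\qquad m=\lceil\log_2n\rceil,\qquad\Gamma=C_0Le^{(\rho-1/2)L}.$$
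At the start of an episode, draw the following independently:

- two copies $(X,\zeta)$ and $(X',\zeta')$ of the pair in Lemma S2;
- a type $Z\in\mathbb Z\cup\{\dagger\}$, with $\Pr(Z=j)=|\Delta_{|j|}|/(4\Gamma)$ for $j\in\mathbb Z$.

By Lemma S1, the remaining type $\dagger$ has probability at least $1/2$.

The hidden state consists of these draws, which never change, and a counter $N_t$. The counter starts at $N_1=0$ and increases by one with probability $\eta$ at each step. Assumption 1 therefore holds.

For type $\dagger$, set $x=y=0$. Otherwise, with $Z^\pm=\max(\pm Z,0)$, set
$$x(U_t)=X\,\mathbb I(N_t=Z^-),\qquad y(U_t)=\operatorname{sgn}(\Delta_{|Z|})\,\zeta\zeta'X'\,\mathbb I(N_t=Z^+).$$
Since $|x|\le1/8$, every recommendation has probability at least $7/(8K)$.

**Step 2: pairs of times.** Let $t\le t'$. The counter never decreases, so negative types contribute nothing to $\mathbb E[x(U_t)y(U_{t'})]$. For $j\ge0$,
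$$\Pr(N_t=0,\ N_{t'}=j)=\rho^{t-1}\binom{t'-t}j\eta^j\rho^{t'-t-j}.$$
The case $t\ge t'$ is symmetric, with the positive types contributing nothing. Lemma S2 gives $\mathbb E[\zeta X]\,\mathbb E[\zeta'X']=\kappa^2$. Hence, for all $t$ and $t'$,
$$\mathbb E[x(U_t)y(U_{t'})]=\frac{\kappa^2}{4\Gamma}\,\rho^{\min(t,t')-1}\,\gamma_{|t-t'|}.\tag{6}$$

For large $n$ we have $\gamma_0\ge1/2$, so
$$\mathbb E[x(U_1)y(U_1)]\ge\frac{\kappa^2}{8\Gamma}\ge\frac{c_\rho\,n^{-\theta}}{(\log n)^3}.\tag{7}$$
Since $\eta/2+(\rho-1/2)=\rho/2$, Lemma S1 and (6) also give
$$\sum_{t\ne t'}\big|\mathbb E[x(U_t)y(U_{t'})]\big|\le\frac{\kappa^2}{2\eta}\,e^{-\rho L/2}\le\frac{\kappa^2}{2\eta\sqrt n}.\tag{8}$$

**Step 3: a bound for every record.** Expand the product in (1). Each monomial has $p$ factors $x$ and $q$ factors $y$, all at distinct times. Only monomials with odd $q$ survive in $(\Lambda_{+1}-\Lambda_{-1})/2$.

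For odd $q$, the expectation of a monomial contains the factor $\mathbb E[\zeta X^p]\,\mathbb E[\zeta'X'^q]$. If $p+q\le m$, this factor vanishes unless $p=q=1$. The terms with $p=q=1$ are bounded in total by (8).

It remains to bound the terms of degree above $m$. Type $\dagger$ contributes nothing to them. For the other types, let $\tau$ be the total time that the counter spends in $\{0,|Z|\}$. Because $\alpha_t\beta_t=0$, each time supplies at most one factor. That factor has size at most $\eta/4$ and vanishes outside these $\tau$ times. The terms of degree above $m$ are therefore bounded in total by
$$\mathbb E\sum_{i>m}\binom\tau i(\eta/4)^i\le2^{-m}\,\mathbb E(1+\eta/2)^\tau\le9\cdot2^{-m}.$$
For the last inequality, note that given $Z$, the time $\tau$ is a sum of at most two independent geometric variables with parameter $\eta$. The generating function of each, evaluated at $1+\eta/2$, equals $(1+\eta/2)/(1-\rho/2)<3$.

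Consequently every record, of any length, satisfies
$$|\Lambda_{+1}-\Lambda_{-1}|\le\delta_n:=\frac{\kappa^2}{\eta\sqrt n}+\frac{18}n .$$
Since $\kappa\to0$, we have $n\delta_n^2\to0$.

**Step 4: testing.** The product in (1) is nonnegative, and it equals one for type $\dagger$. Hence $\Lambda_s\ge1/2$. By Lemma 2.2(ii), the likelihood ratio of an episode, given all earlier episodes, lies in $[1-2\delta_n,1+2\delta_n]$. Its conditional Kullback–Leibler divergence is at most its $\chi^2$ divergence, and so at most $4\delta_n^2$.

By the chain rule, the divergence of the whole experiment is at most $4n\delta_n^2$, whatever the learner does. For large $n$, the two laws of $\hat\nu$ are thus within $1/2$ in total variation. Integrating Lemma 2.2(i) against their common part gives
$$\max_{s=\pm1}\ \mathbb E_{M_s}\operatorname{Regret}(\hat\nu)\ge\frac{\mathbb E[x(U_1)y(U_1)]}{4TK}.$$
Together with (7), this proves the lower bound. ∎

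## References

Ansanelli, M. M., E. Wolfe and R. W. Spekkens (2024). Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv preprint.

Bareinboim, E., A. Forney and J. Pearl (2015). Bandits with unobserved confounders: A causal approach. *NeurIPS*.

Cook, J. R. and L. A. Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* 89.

Díaz, I., N. T. Williams, P. Morzywołek and K. E. Rudolph (2026). Modified treatment policies that depend on the sequence of natural treatment values. arXiv:2605.24167.

Hu, Y. and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171.

Laurendeau, J. D., L. Sarvet and M. J. Stensrud (2026). Optimal sequential decision-making with initiation regimes. arXiv:2609.29844.

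Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Moitra, A. and M. Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *COLT*. arXiv:1702.05574.

Shpitser, I. and J. Pearl (2009). Effects of treatment on the treated: Identification and generalization. *UAI*.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4.

Stensrud, M. J., J. D. Laurendeau and A. L. Sarvet (2024). Optimal regimes for algorithm-assisted human decision-making. *Biometrika* 111.

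Temme, K., S. Bravyi and J. M. Gambetta (2017). Error mitigation for short-depth quantum circuits. *Physical Review Letters* 119.

Tennenholtz, G., U. Shalit and S. Mannor (2020). Off-policy evaluation in partially observable environments. *AAAI*.

Wang, J., C. Shi and Z. Qi (2022). Blessing from human-AI interaction: Super policy learning in confounded environments. arXiv:2209.15448.
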